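# Critical envelopes and penalties for the Golubev–Krymova estimator of the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model $Y=X\beta+\sigma\xi$, Golubev and Krymova estimate $\sigma^2$ from the residuals of an ordered spectral regularization. Their penalty is an envelope of a weighted chi-square process. For envelopes in a regular class near the critical level, we show that the expected overshoot equals an explicit series up to constants. This proves the envelope inequality they conjectured. When the effective dimension is at most $n/\log^2n$, a second series gives the smallest remainder in the oracle inequality, and shows that the conjectured envelope is too small to be a penalty for spectral cut-off. We also disprove their conjecture that the regularization parameter may range down to zero. With that range, $p/n\to\rho\in(0,1)$ and penalty factor $1+\epsilon$, the oracle inequality holds if $(1+\epsilon)^2(1-\rho)>1$ and fails by a power of $n$ if $(1+\epsilon)^2(1-\rho)<1$, for every design of full rank. The smallest model is assumed to have dimension at least 1, and $n^{o(1)}$ in the last result. The lower bounds concern this method, not arbitrary estimators.

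## 1. Introduction and main results

Suppose that the noise level $\sigma^2$ is to be recovered from
$$Y=X\beta+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),$$
where $X$ is a known $n\times p$ matrix of rank $p\le n$ and $\beta$ is a nuisance parameter. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^\top X$. In a basis of left singular vectors of $X$, the observations are $Y_k=\theta_k+\sigma\xi_k$, with $\theta_k=0$ for $k>p$.

A spectral regularization estimates $\theta_k$ by $H_\alpha(\lambda_k)Y_k$, where $0\le H_\alpha\le1$ and $\alpha\in\mathcal A=[\alpha_{\min},\alpha_{\max}]$. We take the family to be *ordered* [2]: each $H_\alpha(\lambda_k)$ is nonincreasing in $\alpha$. Define $G_\alpha\in[0,1]^n$ by $G_{\alpha k}=1-[1-H_\alpha(\lambda_k)]^2$ for $k\le p$ and $G_{\alpha k}=0$ otherwise. Put
$$W(\alpha)=\sum_kG_{\alpha k},\quad D(\alpha)=\|G_\alpha\|^2,\quad D_0=D(\alpha_{\max}),\quad x(\alpha)=\log\frac{D(\alpha)}{D_0}.$$
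**Throughout, $D_0\ge1$.**

Given a penalty $V\ge0$, the estimator of Golubev and Krymova [1] is $\hat\sigma^2_{\hat\alpha}$, where
$$\hat\sigma_\alpha^2=\frac{\sum_k(1-G_{\alpha k})Y_k^2}{n-W(\alpha)},\qquad \hat\alpha=\arg\min_{\alpha\in\mathcal A}\hat\sigma^2_\alpha\Big[1+\frac{V(\alpha)}n\Big].$$
We assume that a measurable minimizer exists. The loss is $\Delta=|n\hat\sigma^2_{\hat\alpha}-\|\sigma\xi\|^2|$. It is compared with the oracle risk $r(\beta)=\inf_\alpha R(\alpha,\beta)$, where
$$R(\alpha,\beta)=\Big[1+\frac{V(\alpha)}n\Big]\big[B(\alpha)+\sigma^2V(\alpha)\big],\qquad B(\alpha)=\frac{\sum_k(1-G_{\alpha k})\theta_k^2}{1-W(\alpha)/n}.$$

The penalty has to dominate the process $\zeta(\alpha)=\sum_kG_{\alpha k}(1-\xi_k^2)$. Its quality as an envelope and as a penalty is measured by
$$\mathcal E(V)=\frac{\mathbf E\sup_\alpha[|\zeta(\alpha)|-V(\alpha)]_+}{\sqrt{D_0}},\qquad \mathcal R_A(V)=\sup_{\beta,\sigma}\frac{[\mathbf E\Delta-A\,r(\beta)]_+}{\sigma^2\sqrt{D_0}}.$$
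Thus $\mathcal R_A(V)$ is the smallest normalized remainder in an oracle inequality with leading constant $A$.

The penalty of [1] is
$$V_\epsilon=(1+\epsilon)\sqrt{2D\,[x+2(1+\epsilon)\log(Qx/\epsilon^2)]_+},\qquad Q=\frac4{(\sqrt2-1)^2},\quad \epsilon\in(0,1].$$
We take the positive part so that it is defined near $x=0$. Theorem 1 of [1] states that $\mathcal E(V_\epsilon)\le C/\epsilon$. Theorem 2 there is an oracle inequality with a leading constant exceeding $(1+\epsilon)/\epsilon$. It assumes $D_0\ge5$, $W\le KD$ (Condition A) and $D(\alpha_{\min})=o(n)$.

We settle two conjectures of [1]. The first is that
$$\widetilde V_\epsilon=\sqrt{2D\,[x+2(1+\epsilon)\log(x/\epsilon)]_+}$$
still satisfies $\mathcal E\le C/\epsilon$ and is the minimal envelope. The second is that the condition $D(\alpha_{\min})=o(n)$ is only technical, so that one may take $\alpha_{\min}=0$.

Consider the functions
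$$V^\psi=\sqrt{2D\,[x+\psi(x)]}.$$
Call $\psi$ *$L$-regular* if, for all $x,y\ge0$ with $|x-y|\le1$,
$$x+\psi(x)\ge0,\qquad|\psi(x)|\le L\sqrt{1+x},\qquad|\psi(x)-\psi(y)|\le L.$$
Split $\mathcal A$ into blocks $\mathcal A_j=\{\alpha:j-1\le x(\alpha)<j\}$, $j\ge1$. With $u_\alpha=G_\alpha/\|G_\alpha\|$ and $z\sim\mathcal N(0,I_n)$, define
$$N_j=\mathbf E\sup_{\alpha\in\mathcal A_j}\exp\big(\sqrt j\,\langle u_\alpha,z\rangle-j/2\big),$$
and put $N_j=0$ for an empty block. Informally, $N_j$ counts the independent chances that $\zeta$ has to reach the envelope in block $j$.

**Theorem 1.** *For every design, every ordered family and every $L$-regular $\psi$,*
$$1+\mathcal E(V^\psi)\asymp\sum_j\frac{N_j}j\,e^{-\psi(j)/2},\tag{1}$$
*with constants depending only on $L$. Moreover, with an absolute constant $C$, every nonempty block has $1\le N_j\le Cj$, and $\mathcal E(\widetilde V_\epsilon)\le C$ for all $\epsilon\in(0,1]$.*

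So the conjectured inequality holds, even without the factor $1/\epsilon$. An envelope need not be a good penalty, however. A crossing in block $j$ overshoots by about $\sqrt{D/j}$, whereas selecting the crossing point costs about $\sqrt{Dj}$. To make this precise we bound the effective dimension $W^2/D$.

**Condition B.** *$n\ge5$, and $W^2(\alpha)/D(\alpha)\le n/\log^2n$ for all $\alpha\in\mathcal A$.*

**Theorem 2.** *Under Condition B, for every $L$-regular $\psi$ and every $A>1$,*
$$1+\mathcal R_A(V^\psi)\asymp\sum_jN_j\,e^{-\psi(j)/2},\tag{2}$$
*with constants depending only on $L$ and $A$. The lower bound already holds at $\beta=0$.*

The second conjecture is false, and the threshold at which it fails depends neither on the design nor on the regularization.

**Theorem 3.** *Fix $\epsilon\in(0,1]$ and $A>1$. Consider any sequence of designs and ordered families with $p/n\to\rho\in(0,1)$, $\alpha_{\min}=0$, $H_0\equiv1$ and $D_0=n^{o(1)}$. Put $\tau=(1+\epsilon)^2(1-\rho)$. Then, as $n\to\infty$,*
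$$\mathcal R_A(V_\epsilon)=\begin{cases}O(1),&\tau>1,\\ n^{(1-\tau)/2+o(1)},&\tau<1.\end{cases}$$
*The corrected penalty $V_\epsilon/\sqrt{1-W/n}$ has $\mathcal R_A=O(1)$ for every $\rho\in(0,1)$.*

**Remarks.**

1. Under Condition B, the choice $\psi(x)=\ell\log(1+x)$ with $\ell>4$ gives a bounded remainder for every ordered family and every $A>1$. Section 2 shows that 4 cannot be lowered.

2. If $\rho>3/4$, then $V_\epsilon$ fails for every $\epsilon\in(0,1]$. We do not treat the boundary case $\tau=1$, or the separate question in [1] of optimality among all estimators.

3. Envelopes with bounded expected overshoot come from the risk hull method [3]. Apart from [1], the closest result for ordered families is Proposition 1 of [4], which also inflates the envelope by a constant factor. Related envelopes are used for linear functionals in [5, 6]. Lower bounds for penalties in model selection go back to Birgé and Massart [7]. The danger of very small $\alpha$ is discussed in [4] and, for generalized cross-validation, in [8].

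4. Relation (1) is an analogue of Kolmogorov's integral test, and counting excursions in short cells is Pickands' idea [9]. Here no stationarity or local regularity is assumed. The number $N_j$ is a Wills functional [10, 11]. Lifshits [12] related the tail of a Gaussian supremum to its Laplace transform for a fixed process. Lemma 3 is a uniform version, based on an argument of Ylvisaker [13]. Lemma 2 is a relative-error form of Lindeberg's method for a smoothed maximum [14].

## 2. Spectral cut-off, Tikhonov regularization and nonlinear regression

The numbers $N_j$ can be evaluated for the standard methods. Let $J=\lfloor x(\alpha_{\min})\rfloor$.

**Theorem 4.** *Suppose $D_0$ is bounded. In each case below, $N_j\le Cj^{d/2}$ for all $j$, and $N_j\ge cj^{d/2}$ for $j_0\le j\le J$. The constants do not depend on $n$, $p$ or $\alpha_{\min}$.*

*(a) For spectral cut-off $H_\alpha(\lambda)=\mathbf 1\{\lambda\ge\alpha\}$ with simple eigenvalues, $d=2$.*

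*(b) Let $H_\alpha(\lambda)=\lambda/(\lambda+\alpha)$. Suppose that $\lambda_k\asymp\exp(-q\log^bk)$ for $k_0<k\le p$, with fixed $q>1$, $b\ge1$ and $k_0$, and that $\alpha_{\min}\ge\exp(-q\log^bp)$. The first $k_0$ eigenvalues may be infinite. Then $d=\min(b,2)$.*

*In both cases $W\le CD$.*

Case (b) covers the regression model $Y_i=f(i/n)+\sigma\xi_i$ with smoothing splines of order $m$. In the Demmler–Reinsch basis, $p=n$ and the spline multiplies the $k$th coefficient by $(1+\alpha\nu_k)^{-1}$. Here $\nu_1=\dots=\nu_m=0$, and $\nu_k\asymp k^{2m}$ for $m<k\le n$, uniformly in $n$ [15]. Hence $b=1$.

Now let $J\to\infty$ with $D(\alpha_{\min})=o(n/\log^2n)$, and take $\psi(x)=\ell\log(1+x)+O(1)$. The function $\widetilde V_\epsilon$ corresponds to $\ell=2+2\epsilon$. Theorems 1, 2 and 4 give the following necessary and sufficient conditions.

| Method | $\mathcal E(V^\psi)$ bounded | $\mathcal R_A(V^\psi)$ bounded | $\mathcal R_A(\widetilde V_\epsilon)$ bounded |
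|---|---|---|---|
| Spectral cut-off | $\ell>2$ | $\ell>4$ | for no $\epsilon\in(0,1]$ |
| Splines | $\ell>1$ | $\ell>3$ | $\epsilon>1/2$ |
| Tikhonov, case (b) | $\ell>d$ | $\ell>d+2$ | $\epsilon>d/2$ |

The conjectured critical coefficient 2 is therefore the correct universal one for envelopes, but for splines it is twice too large. Used as a penalty with $\epsilon<d/2$, the function $\widetilde V_\epsilon$ leaves a remainder of exact order $J^{d/2-\epsilon}$.

Theorem 3 does not cover splines, since $p=n$. The second conjecture fails for them as well.

**Theorem 5.** *Consider cubic splines ($m=2$) at the points $i/n$, with fixed $\alpha_{\max}$, penalty $V_\epsilon$ and $\alpha_{\min}=0$. Define $\hat\sigma_0^2$ by continuity. Then at $f=0$,*
$$\mathbf E\Delta\ge\sigma^2n^{\frac12-\frac{(1+\epsilon)^2}{2\kappa}-o(1)},\qquad\kappa=\frac{28355/8-2025\sqrt3}{(69/2-18\sqrt3)^2}-1=2.348\ldots$$

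The exponent is positive for $\epsilon\le0.53$. For $\epsilon\le0.35$ it exceeds $1/9$. Then even the Sobolev rate of [1], which is $n^{1/9}\log^{4/9}n$ in our normalization, is lost.

## 3. Appendix

### 3.1. Auxiliary results

We take $\sigma=1$ and consider only nonempty blocks, so $j\le1+\log n$. Put $\eta_k=(\xi_k^2-1)/\sqrt2$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Write $\|\cdot\|_2$ for the $L^2$ norm and $\|U\|_*=\inf\{t>0:\mathbf Ee^{|U|/t}\le2\}$. For $y=\eta$ or $y=z$, we have $\|\langle a,y\rangle\|_*\le C\|a\|$.

**Lemma 1.** *Suppose $\|a_t-a_{t'}\|\le K|s(t)-s(t')|^{1/2}$ for a function $s$ with values in $[0,1]$. Then $\omega(y)=\sup_{t,t'}\langle a_t-a_{t'},y\rangle$ satisfies $\|\omega(y)\|_*\le CK$ for $y=\eta,z$, and $\mathbf Ee^{\omega(z)}\le C(K)$.*

This is the entropy bound for Orlicz norms [16, Corollary 2.2.5], applied to the sub-exponential and sub-Gaussian norms. The covering number at scale $K\delta$ is at most $1+\delta^{-2}$.

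The ordering is used through the implication
$$0\le a\le a'\text{ coordinatewise}\ \Longrightarrow\ \langle a,a'\rangle\ge\|a\|^2,\quad\|a'-a\|^2\le\|a'\|^2-\|a\|^2.\tag{3}$$
In particular, $\|u_\alpha-u_{\alpha'}\|^2\le2-2e^{-|x-x'|/2}\le|x-x'|$.

Call a family $a=(a_\alpha)$ *admissible* with constant $K$ if, on every block,
$$\|a_\alpha\|\le K,\qquad\|a_\alpha-a_{\alpha'}\|\le K|x-x'|^{1/2},\qquad\sum_k\sup_{\alpha\in\mathcal A_j}|a_{\alpha k}|^3\le Ke^{-j/2}.$$
Put $M_j(a,y)=\sup_{\alpha\in\mathcal A_j}\langle a_\alpha,y\rangle$. By Lemma 1,
$$\|M_j(a,y)\|_*\le CK,\qquad y=\eta,z.\tag{4}$$

The families $\pm u$ are admissible with an absolute constant, because $G^*=\sup_{\mathcal A_j}G_\alpha$ satisfies $\sum_k(G^*_k)^3\le\|G^*\|^2\le D_0e^j$.

We also need the centred weights
$$\bar G_\alpha=\frac{W(\alpha)}n,\qquad g_{\alpha k}=\frac{G_{\alpha k}-\bar G_\alpha}{1-\bar G_\alpha},\qquad v_\alpha=\frac{g_\alpha}{\sqrt{D(\alpha)}}.$$
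Suppose $\bar G_\alpha\le1-\delta$ on $\mathcal A$. Centring is an orthogonal projection, and $|\bar G_\alpha-\bar G_{\alpha'}|\le\|G_\alpha-G_{\alpha'}\|/\sqrt n\le|x-x'|^{1/2}$. By Jensen's inequality, $n\sup_{\mathcal A_j}\bar G_\alpha^3\le\sum_k(G_k^*)^3$. Hence $v$ is admissible with a constant $K(\delta)$, and $\|g_\alpha-g_{\alpha'}\|\le2\delta^{-2}\|G_\alpha-G_{\alpha'}\|$. Since $D\le W$,
$$\|v_\alpha\|^2=\frac{1-W^2/(nD)}{(1-\bar G_\alpha)^2}\le\frac1{1-\bar G_\alpha}.\tag{5}$$

**Lemma 2.** *Let $a$ be admissible, possibly indexed by a subset of $\mathcal A$. For $(y,y')=(\eta,z)$ or $(z,\eta)$ and all $t$,*
$$\mathbf P\{M_j(a,y)>t\}\le4\,\mathbf P\{M_j(a,y')>t-2/j\}+Ce^{-cj^2},$$
*where $C$ and $c$ depend only on $K$.*

*Proof.* We may assume that $j$ is large. Divide $[j-1,j)$ into $j^6$ equal cells and choose a vector $a_i$ from each nonempty cell. Put $M'(y)=\max_i\langle a_i,y\rangle$. By Lemma 1,
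$$\mathbf P\{M_j(a,y)-M'(y)>1/j\}\le2j^6e^{-cj^2}.$$

Let $t'=t-1/j$ and
$$\Sigma(y)=\sum_i\exp\{j^3(\langle a_i,y\rangle-t')\},\qquad F=\frac{\Sigma}{1+\Sigma},\qquad b_k=j^3\max_i|a_{ik}|.$$
Then $\sum_kb_k^3\le Kj^9e^{-j/2}$, so all $b_k\le1/2$. From $|\partial_k^l\Sigma|\le b_k^l\Sigma$ we get $|\partial_kF|\le b_kF$ and $|\partial_k^3F|\le13b_k^3F$.

Fix all coordinates but the $k$th, and call the resulting function $f$. It satisfies $e^{-|s|/2}\le f(s)/f(0)\le e^{|s|/2}$. The variables $\eta_k$ and $z_k$ share their first two moments, and $|s|^3e^{|s|/2}$ is integrable under both laws. Taylor's formula therefore gives
$$|\mathbf Ef(\eta_k)-\mathbf Ef(z_k)|\le Cb_k^3f(0)\le C'b_k^3\,\mathbf Ef(z_k).$$
Replacing the coordinates one at a time, we obtain $1/2\le\mathbf EF(\eta)/\mathbf EF(z)\le2$ for large $j$. The lemma now follows from
$$\tfrac12\mathbf 1\{M'>t'\}\le F\le\mathbf 1\{M'>t'-1/j\}+j^6e^{-j^2}.\qquad\blacksquare$$

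**Lemma 3.** *Let $M=\sup_{u\in\mathcal U}\langle u,z\rangle$ for a set $\mathcal U$ of unit vectors, and suppose $\mathbf P\{M>\mu\}\le1/2$ with $\mu\ge1$. For $h\ge2\mu$ and all $t$,*
$$C_\mu^{-1}e^{-\mu|t-h|}\le\frac{\mathbf P\{M>t\}}{\bar\Phi(t)\,\mathbf Ee^{hM-h^2/2}}\le C_\mu e^{\mu|t-h|}.$$

*Proof.* Put $T(t)=\mathbf P\{M>t\}/\bar\Phi(t)\ge1$. For finite $\mathcal U$, the density of $M$ is
$$\varphi(t)\sum_u\mathbf P\big\{\langle u'-\langle u,u'\rangle u,z\rangle\le t(1-\langle u,u'\rangle)\text{ for all }u'\in\mathcal U\big\}.$$
The sum is nondecreasing in $t$, and hence so is $T$. This extends to any $\mathcal U$ by monotone approximation.

Write $\mathbf P\{M>t\}=\bar\Phi(a)$. Since $M$ is 1-Lipschitz in $z$, Gaussian isoperimetry [17] gives $\mathbf P\{M>t+s\}\le\bar\Phi(a+s)$ for $s\ge0$. The same inequality, started at $\mu$, shows that $t-\mu\le a\le t$ when $t\ge\mu$. The hazard rate $\varphi/\bar\Phi$ is 1-Lipschitz, so $T(t+s)\le e^{\mu s}T(t)$ for $t\ge\mu$. Also $T\le1/\bar\Phi(\mu)$ on $(-\infty,\mu]$. Therefore
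$$T(t')\le C_\mu e^{\mu|t-t'|}T(t)\quad\text{for all }t,t'.\tag{6}$$

Integration by parts gives
$$\mathbf Ee^{hM-h^2/2}=\int he^{ht-h^2/2}\bar\Phi(t)T(t)\,dt=\mathbf ET(h+z_1-\mathsf e/h),$$
where $\mathsf e$ is standard exponential and independent of $z_1$. By (6) and $h\ge2\mu$, this is of order $T(h)$. Applying (6) once more finishes the proof. $\blacksquare$

For an $L$-regular $\psi$, put
$$h_j=\sqrt{j+\psi(j)},\qquad\pi_j=N_jj^{-1/2}e^{-h_j^2/2}.$$
Clearly $N_j\ge1$. Regularity gives, with some $s_1=s_1(L)$,
$$|h_j-\sqrt j|\le2L,\qquad\pi_j\ge ce^{-j},\qquad\Big|\frac{V^\psi}{\sqrt{2D}}-h_j\Big|\le\frac{s_1}{\sqrt j}\ \text{ on }\mathcal A_j.\tag{7}$$

**Lemma 4.** *Let $M_j$ be $M_j(\pm u,\eta)$ or, under Condition B, $M_j(v,\eta)$. Fix $s_0>0$. With constants depending only on $L$ and $s_0$,*
$$\mathbf P\{M_j>h_j+s_0/\sqrt j\}\ge c\pi_j,\qquad j\ge j_0,\tag{8}$$
$$\mathbf P\{M_j\ge h_j+s/\sqrt j\}\le\frac{C\pi_j}{(1+s_+)^2},\qquad j\ge1,\ s\ge-s_0.\tag{9}$$

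*Proof.* For bounded $j$, (9) follows from (4) and (7). Let $j$ be large. By (4), Lemma 3 applies to $M_j(\pm u,z)$ with $h=\sqrt j$ and an absolute $\mu$. Consequently
$$\mathbf P\{M_j(\pm u,z)>h_j+(s+O(1))/\sqrt j\}$$
is at most $C\pi_je^{-s/2}$ for $s\ge-s_0$, and at least $c\pi_j$ for $s=s_0$.

To pass from $u$ to $v$, write
$$\langle v_\alpha,z\rangle=\frac{\langle u_\alpha,z\rangle-w_\alpha\bar z}{1-\bar G_\alpha},\qquad w_\alpha=\frac{W}{\sqrt{nD}},\qquad\bar z=\frac1{\sqrt n}\sum_kz_k.$$
Condition B gives $w_\alpha\le1/\log n\le2/j$ and $\bar G_\alpha\le w_\alpha^2\le1/2$. Outside an event of probability $2e^{-2j}$ we have $|\bar z|\le2\sqrt j$. There, replacing $u$ by $v$ shifts any level $t\in[0,3\sqrt j]$ by $O(j^{-1/2})$.

Now apply Lemma 2. The additive errors are $O(e^{-2j})=O(\pi_je^{-j})$. This proves (8), and bounds the left side of (9) by $C\pi_je^{-s/2}$ for $s\le j$. For $j<s\le j^2$, use the bound at $s=j$. For $s>j^2$, (4) gives the bound $2e^{-cs^{3/4}}\le Ce^{-j}(1+s)^{-2}$. $\blacksquare$

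**Lemma 5.** *(a) Let $m$ be a positive integer. If $\|u_\alpha-u_{\alpha'}\|\le K\sqrt{m|x-x'|/j}$ on $\mathcal A_j$ whenever $|x-x'|\le1/m$, then $N_j\le C(K)m$. In particular, $N_j\le Cj$.*

*(b) If $\mathcal A_j$ contains points $\alpha_1,\dots,\alpha_m$ with $j\|u_{\alpha_i}-u_{\alpha_l}\|^2\ge c|i-l|$, then $N_j\ge c'm$, where $c'>0$ depends only on $c$.*

*Proof.* Let $\Lambda_\alpha=\exp(\sqrt j\langle u_\alpha,z\rangle-j/2)$. Under the measure $\mathbf P_\alpha$ with density $\Lambda_\alpha$, the vector $z$ is shifted by $\sqrt j\,u_\alpha$.

(a) Split the block into $m$ cells of $x$-length $1/m$. In a cell containing $\alpha'$, changing measure to $\mathbf P_{\alpha'}$ gives
$$\mathbf E\sup_\alpha\Lambda_\alpha=\mathbf E\sup_\alpha\exp\big\{\sqrt j\langle u_\alpha-u_{\alpha'},z\rangle+j(\langle u_\alpha,u_{\alpha'}\rangle-1)\big\}.$$
The second term in the exponent is nonpositive, so Lemma 1 bounds this by $C(K)$. By (3), the hypothesis always holds with $m=j$ and $K=1$.

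(b) We have $\mathbf P_\alpha\{\Lambda_{\alpha'}\ge\Lambda_\alpha\}=\bar\Phi(\sqrt j\|u_\alpha-u_{\alpha'}\|/2)$. Keep every $k$th point, with $k$ so large that $2\sum_{i\ge1}\bar\Phi(\sqrt{cki}/2)\le1/2$. Under $\mathbf P_\alpha$, a retained $\Lambda_\alpha$ is then strictly the largest retained one with probability at least $1/2$. Summing over these disjoint events gives $N_j\ge m/(2k)$. $\blacksquare$

We turn to the estimator. Write
$$S_\alpha:=n\hat\sigma^2_\alpha=\|\xi\|^2-Z_\alpha+P_\alpha,$$
where
$$Z_\alpha=\sqrt{2D(\alpha)}\,\langle v_\alpha,\eta\rangle,\qquad P_\alpha=\sum_k(1-g_{\alpha k})(\theta_k^2+2\theta_k\xi_k).$$
If $\bar G_\alpha\le1-\delta$, then Lemma 1 with $s=D/n$ gives $\|\sup_\alpha|Z_\alpha|\|_*\le C\sqrt n$. So the event $\Omega=\{\sup_\alpha|\|\xi\|^2-Z_\alpha-n|\le n/\log n\}$ satisfies
$$\mathbf P(\Omega^c)\le Cn^{-2},\qquad\mathbf E\sup_\alpha|Z_\alpha|\mathbf 1_{\Omega^c}\le C.\tag{10}$$

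**Lemma 6.** *Let $n\ge5$ and $\bar G_\alpha\le1-\delta$. Suppose $V\ge0$ and $K^{-1}\sqrt j-K\le V/\sqrt{2D}\le K\sqrt j$ on each $\mathcal A_j$. Put $M_j=M_j(v,\eta)$ and*
$$E_j=\Big\{\langle v_\alpha,\eta\rangle>\frac{V(\alpha)}{\sqrt{2D(\alpha)}}-\frac{2K+2}{\sqrt j}\ \text{ for some }\alpha\in\mathcal A_j\Big\}.$$
*Then for every $A>1$, with $C=C(A,K,\delta)$,*
$$\mathcal R_A(V)\le C+C\sum_je^{j/2}\,\mathbf E[M_j]_+\mathbf 1_{E_j}.$$

*Proof.* We first show that $\Xi=\sup_\alpha[-P_\alpha]_+$ satisfies $\|\Xi\|_2\le C$ (compare [4, Lemma 1]). With $a_{\alpha k}=(1-G_{\alpha k})\theta_k$,
$$\delta\,\Xi\le\sup_\alpha\big[2|\langle a_\alpha,\xi\rangle|-\|a_\alpha\|^2\big]_+.$$
Let $X_l$ be the supremum of $2|\langle a_\alpha,\xi\rangle|$ over $\|a_\alpha\|\le2^l$, or zero if there is no such $\alpha$. Lemma 1 and (3), applied to $(|a_{\alpha k}|)_k$, give $\|X_l\|_*\le C2^l$. The claim follows from $\delta\,\Xi\le X_0+\sum_{l\ge1}[X_l-4^{l-1}]_+$.

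Fix a deterministic $\alpha$ and $\gamma\in(0,1/2]$. Put
$$T=S_\alpha[1+V(\alpha)/n]-\|\xi\|^2,\qquad U=T_++\Xi.$$
Then $0\le\mathbf ET\le R(\alpha,\beta)$. Since $V\le C\sqrt{nD}\le Cn$, the standard deviation of $T$ is at most $C(\sqrt{D(\alpha)}+\sqrt{B(\alpha)})$. Outside boundedly many blocks, $C\sqrt D\le\gamma V$. Hence
$$\|U\|_2\le(1+\gamma)R(\alpha,\beta)+C_\gamma\sqrt{D_0}.\tag{11}$$

Let hats denote values at $\hat\alpha$. By definition, $\hat S(1+\hat V/n)\le\|\xi\|^2+T$. Also $\hat S\ge\|\xi\|^2-\hat Z-\Xi$ and $\hat S\ge0$. Therefore
$$\Delta\le U+\hat Z_+,\qquad\hat V\hat S/n\le U+\hat Z.$$
On $\Omega$ we have $\hat S/n\ge1-1/\log n-\Xi/n$. So on $\Omega\cap\{\hat\alpha\in\mathcal A_j\}$,
$$\hat Z\ge\hat V-2K\sqrt{2\hat D/j}-C_1U.$$

If $C_1U\le\sqrt{2\hat D/j}$, then $E_j$ occurs and $\hat Z_+\le\sqrt{2D_0e^j}\,[M_j]_+$.

Otherwise $\hat V\le\hat Z+C_2U$, where $C_1$ and $C_2$ do not depend on $\gamma$. Take $j_1\ge4K^4$ and distinguish three cases.

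- If $j<j_1$, the contribution to $\mathbf E\hat Z_+$ is at most $C(j_1)\sqrt{D_0}$, by (4).
- If $\hat Z\le\gamma\hat V$, then $\hat V\le2C_2U$, so $\hat Z_+\le2C_2\gamma U$.
- In the remaining case, $M_j>\gamma\sqrt j/(2K)$ and $\hat Z\le C_1U\sqrt j\,M_j\le C_1U\Theta$, where
$$\Theta=\sum_{i\ge j_1}\sqrt i\,M_i\mathbf 1\{M_i>\gamma\sqrt i/(2K)\}.$$
By (4), we can choose $j_1=j_1(\gamma)$ so that $\|\Theta\|_2\le\gamma$.

Together with (10) and the Cauchy–Schwarz inequality, this gives
$$\mathbf E\Delta\le(1+C\gamma)\|U\|_2+C_\gamma\sqrt{D_0}+\sum_j\sqrt{2D_0e^j}\;\mathbf E[M_j]_+\mathbf 1_{E_j}.$$
Insert (11), choose $\gamma$ with $(1+C\gamma)(1+\gamma)\le A$, and take the infimum over $\alpha$. $\blacksquare$

**Lemma 7.** *Let $D_0=n^{o(1)}$. Suppose some $\alpha=\alpha_n\in\mathcal A$ satisfies $D(\alpha)\ge cn$, $\max_k|g_{\alpha k}|\le C$ and $\|v_\alpha\|^2\to\kappa>0$. Then, with penalty $V_\epsilon$ and $\beta=0$,*
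$$\mathbf E\Delta\ge n^{1/2-(1+\epsilon)^2/(2\kappa)-o(1)}.$$

*Proof.* Here $V=V_\epsilon(\alpha)=(1+\epsilon+o(1))\sqrt{2D(\alpha)\log n}$. By the definition of $\hat\alpha$, we have $\Delta\ge Z_\alpha-VS_\alpha/n$. Fix $\gamma>0$. If $Z_\alpha>(1+2\gamma)V$ and $\|\xi\|^2\le(1+\gamma)n$, then $\Delta\ge\gamma V$.

The second condition fails with exponentially small probability. The single vector $v_\alpha$ is admissible and belongs to a block with $j\sim\log n$. By Lemma 2, the first condition has probability at least $n^{-(1+2\gamma)^2(1+\epsilon)^2/(2\kappa)-o(1)}$. Since $\gamma$ is arbitrary, the lemma follows. $\blacksquare$

### 3.2. Proof of Theorem 1

The upper bound on $N_j$ is Lemma 5(a). Put $e_j=e^{j/2}/\sqrt j$, so that the series in (1) is $\sum_je_j\pi_j$. Its first term is of order 1, and any bounded number of initial terms sum to $O(1)$.

Since $\zeta(\alpha)=-\sqrt{2D(\alpha)}\langle u_\alpha,\eta\rangle$, (7) and integration of (9) give
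$$\mathcal E(V^\psi)\le C\sum_\pm\sum_je^{j/2}\,\mathbf E\big[M_j(\pm u,\eta)-h_j+s_1/\sqrt j\big]_+\le C\sum_je_j\pi_j.$$

For the lower bound, let $F_j=\{M_j(u,\eta)>h_j+(s_1+1)/\sqrt j\}$. On $F_j$ the overshoot is at least $c\sqrt{D_0}\,e_j$. Because $\sum_{i\le j}e_i\le Ce_j$, (8) yields
$$\mathcal E(V^\psi)\ge c\,\mathbf E\max_je_j\mathbf 1_{F_j}\ge c'\sum_je_j\mathbf P(F_j)\ge c''\sum_{j\ge j_0}e_j\pi_j.$$
This proves (1). No independence between blocks is needed.

Finally, set $\psi(x)=-x$ for $x<1$ and $\psi(x)=\min\{\sqrt x,\,2(1+\epsilon)\log(x/\epsilon)\}$ for $x\ge1$. This function is 4-regular for every $\epsilon\in(0,1]$, and $V^\psi\le\widetilde V_\epsilon$. Hence
$$\mathcal E(\widetilde V_\epsilon)\le C\sum_j\big[e^{-\sqrt j/2}+(\epsilon/j)^{1+\epsilon}\big]\le C'.\qquad\blacksquare$$

### 3.3. Proof of Theorem 2

Put $d_j=\sqrt j\,e^{j/2}$ and $M_j=M_j(v,\eta)$. The series in (2) is $\Sigma=\sum_jd_j\pi_j$, and $\Sigma\ge c$. Lemma 6 applies with $\delta=1/2$. By (7) and (9), $\mathbf E[M_j]_+\mathbf 1_{E_j}\le C\sqrt j\,\pi_j$. This gives the upper bound.

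For the lower bound let $\beta=0$, so that $r(0)\le R(\alpha_{\max},0)\le C\sqrt{D_0}$. Now $\Delta=|Z_{\hat\alpha}|$, and $\hat\alpha$ maximizes
$$\Gamma_\alpha=Z_\alpha-V^\psi(\alpha)S_\alpha/n.$$
By (7), there is $s_2=s_2(L)$ such that on $\Omega$,
$$\Big|\frac{\Gamma_\alpha}{\sqrt{2D(\alpha)}}-\langle v_\alpha,\eta\rangle+h_j\Big|\le\frac{s_2}{\sqrt j},\qquad\alpha\in\mathcal A_j.\tag{12}$$

Let $F_j=\Omega\cap\{M_j>h_j+(s_2+1)/\sqrt j\}$. By (8), (10) and $n^{-2}\le Ce^{-2j}$, we have $\mathbf P(F_j)\ge c_0\pi_j$ for large $j$. On $F_j$,
$$\Gamma_{\hat\alpha}\ge\sqrt{2D_0e^{j-1}/j}>0.\tag{13}$$

We show that on $F_j$ the selected block $\hat\jmath$ is rarely far below $j$. If $F_j$ occurs and $\hat\jmath=i=j-l$ with $l\ge1$, then (12), (13) and $j/i\le1+l$ imply
$$M_i\ge h_i+\frac1{\sqrt i}\Big(\frac{e^{(l-1)/2}}{\sqrt{1+l}}-s_2\Big).$$
By (9), this has probability at most $C\pi_i(1+l)e^{-l}$. Since $d_{i+l}\le d_ie^{l/2}\sqrt{1+l}$, a sufficiently large constant $l_0$ gives
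$$\sum_jd_j\mathbf P\{F_j,\ \hat\jmath\le j-l_0\}\le C\,\Sigma\sum_{l\ge l_0}(1+l)^{3/2}e^{-l/2}\le\frac{c_0}2\Sigma.$$

Choose $j_1$ large compared with $l_0$. If $F_j$ occurs for some $j\ge j_1$ with $\hat\jmath>j-l_0$, then (12) and $\Gamma_{\hat\alpha}>0$ give $\Delta\ge c\sqrt{D_0}\,d_{\hat\jmath}$. Also $\sum_{j<\hat\jmath+l_0}d_j\le Cd_{\hat\jmath}$. Therefore
$$\frac{C\,\mathbf E\Delta}{\sqrt{D_0}}\ge\sum_{j\ge j_1}d_j\mathbf P\{F_j,\ \hat\jmath>j-l_0\}\ge\frac{c_0}2\Sigma-C.\qquad\blacksquare$$

### 3.4. Proof of Theorem 3

At $\alpha=0$ we have $D=W=p$. Thus $g_{0k}=1$ for $k\le p$ and $g_{0k}=-p/(n-p)$ for $k>p$, so $\|v_0\|^2=n/(n-p)$. Since $V_\epsilon(\alpha_{\max})=0$, we have $r(0)=0$. Lemma 7 with $\kappa=1/(1-\rho)$ gives the lower bound.

For the upper bound, Lemma 6 applies because $\bar G_\alpha\le p/n$. On $E_j$ we have $M_j>(1+\epsilon)\sqrt j-C$. By (5), $\|v_\alpha\|^2\le n/(n-p)$ for all $\alpha$. Gaussian concentration, (4) and Lemma 2 give
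$$\mathbf P(E_j)\le Ce^{-\tau_nj/2+C\sqrt j},\qquad\tau_n=(1+\epsilon)^2(1-p/n).$$
By (4), $\mathbf E[M_j]_+\mathbf 1_{E_j}\le j^2\mathbf P(E_j)+Ce^{-cj^2}$. Hence
$$\mathcal R_A(V_\epsilon)\le C+C\sum_{j\le1+\log n}e^{(1-\tau_n)j/2+C\sqrt j},$$
which proves both upper bounds.

For the corrected penalty, bound $\mathbf P(E_j)$ using the admissible family $\sqrt{1-\bar G_\alpha}\,v_\alpha$. Its vectors have norm at most 1 by (5). So $\tau_n$ is replaced by $(1+\epsilon)^2>1$. $\blacksquare$

### 3.5. Proof of Theorem 4

(a) Here $W=D$, and $D$ takes every integer value in its range. Within a block, $\|u_\alpha-u_{\alpha'}\|^2=2-2e^{-|x-x'|/2}\ge|x-x'|/2$. For large $j\le J$, the block contains at least $j/3$ points spaced at least $1/j$ apart in $x$. Lemma 5 gives $N_j\asymp j$.

(b) Put $t=\log(1/\alpha)$, $t_k=q\log^bk$ and $\mathsf n(t)=\exp\{(t/q)^{1/b}\}$. Then $\mathsf n(t_k)=k$, and $\mathsf n(t)\le p$ on $\mathcal A$. Write $H_k=H_\alpha(\lambda_k)$, and let a dot denote $d/dt$. We have $\dot G_k=2H_k(1-H_k)^2\le G_k$ and, for $k>k_0$,
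$$G_k\asymp e^{-(t_k-t)_+},\qquad G_k\dot G_k\asymp e^{-2|t-t_k|}.$$
As $t\to\infty$, $\dot{\mathsf n}\to\infty$, and the derivative of $\log\dot{\mathsf n}$ has a limit in $[0,1)$. Comparing sums with integrals therefore gives, for large $t$,
$$W\asymp D\asymp\mathsf n(t),\qquad2\|\dot G\|^2\le\dot D\asymp\dot{\mathsf n}(t).$$
In particular, $W\le CD$ throughout. For large $j$, on block $j$ we have $\log\mathsf n=j+O(1)$, so $\dot x\asymp j^{1-b}$.

Since $\|\dot u\|^2\le\|\dot G\|^2/D\le\dot x$, we obtain $\|du/dx\|\le Cj^{(b-1)/2}$. Lemma 5(a), with $m=\lceil j^{b/2}\rceil$ or $m=j$, gives $N_j\le Cj^{d/2}$.

For the lower bound take $t$ and $t'=t+s$ in the block, with $s>0$, and mark values at $t'$ by primes. By Lagrange's identity,
$$\|u-u'\|^2\ge1-\langle u,u'\rangle^2=\frac1{DD'}\sum_{k<l}(G_kG'_l-G_lG'_k)^2.$$
We keep only the following indices.

- Take $l$ with $t-1\le t_l\le t'$. There are at least $c(1+s)j^{1-b}D$ of them. They satisfy $G_l'\ge c$, and $H_l\le1-c_1$ on $[t,t+1]$.
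- Take $k>k_0$ with $t_k\le t-C$, where $C$ is so large that $H_k\ge1-c_1/2$ from time $t$ on. There are at least $cD$ of them.

The ratio $\dot G/G=2(1-H)^2/(2-H)$ is strictly decreasing in $H$. For the chosen pairs, therefore,
$$\log\frac{G_kG_l'}{G_lG_k'}=\int_t^{t'}\Big(\frac{\dot G_l}{G_l}-\frac{\dot G_k}{G_k}\Big)\ge c\min(s,1).$$
Each pair contributes at least $c\min(s,1)^2$ to the sum. Hence
$$j\|u-u'\|^2\ge cj^{2-b}\min(s,s^2).$$

A block with $j\le J$ has $t$-length of order $j^{b-1}$. Take a grid in it with step $j^{b/2-1}$ if $b\le2$, and step $j^{b-2}$ if $b>2$. It has at least $cj^{d/2}$ points and satisfies the hypothesis of Lemma 5(b). $\blacksquare$

### 3.6. Proof of Theorem 5

Letting $\alpha\to0$ gives $D(0)=n$ and $1-g_{0k}=n\nu_k^2/\sum_i\nu_i^2$. Thus
$$\|v_0\|^2=\frac{n\sum_k\nu_k^4}{(\sum_k\nu_k^2)^2}-1.$$

Let $\mathsf T$ be the tridiagonal matrix of order $n-2$ with diagonals $(-1,2,-1)$. By [18, Section 2.1], the roughness matrix of the equispaced cubic spline is proportional to $\mathsf Q\mathsf R^{-1}\mathsf Q^\top$. Here $\mathsf Q^\top$ takes second differences and $\mathsf R=I-\mathsf T/6$. The nonzero $\nu_k$ are therefore proportional to the eigenvalues of $\mathsf R^{-1/2}\mathsf Q^\top\mathsf Q\mathsf R^{-1/2}$.

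The matrix $\mathsf Q^\top\mathsf Q$ equals $\mathsf T^2$ with its first and last diagonal entries increased by 1. Since $\|\mathsf R^{-1}\|\le3$, this is a bounded perturbation of rank two. It changes the trace of any fixed power by $O(1)$. The eigenvalues of $\mathsf T^2\mathsf R^{-1}$ are $12\phi(\pi k/(n-1))$, $1\le k\le n-2$, where
$$\phi(\omega)=\frac{(1-\cos\omega)^2}{2+\cos\omega}.$$
It follows that $\max_k|g_{0k}|\le C$ and $\|v_0\|^2\to I_4/I_2^2-1$, where $I_l=\pi^{-1}\int_0^\pi\phi^l\,d\omega$.

Put $y=2+\cos\omega$, so that $\phi=(3-y)^2/y$. The averages of $y,y^2,y^3,y^4$ over $[0,\pi]$ are $2,\ 9/2,\ 11,\ 227/8$. Those of $y^{-1},\dots,y^{-4}$ are $3^{-1/2}$ times $1,\ 2/3,\ 1/2,\ 11/27$. The binomial formula gives
$$I_2=\frac{69}2-18\sqrt3,\qquad I_4=\frac{28355}8-2025\sqrt3.$$
Since $2\le D_0\le C$, Lemma 7 completes the proof. $\blacksquare$
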